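# Rich Without a Preferred Basis: On the Implicit Bias of Sign Descent and Adam in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam can learn nonlinear features that gradient descent (GD) ignores. The existing proof uses two-dimensional data aligned with the coordinate axes, and a small rotation can destroy the effect. We show that in high dimensions no alignment is needed. We train two-layer ReLU networks with the correlation loss on a random Gaussian task whose law is rotation invariant. The task has a strong spurious feature in the mean and a weak but fully predictive core feature in the covariance. Under GD, the neurons merge into two directions and the core feature is lost. Under sign descent, with any momentum, the neurons stay apart and their differences align with the core feature, by an amount that does not decay with training time. The hidden layer then supports worst-group accuracy close to one, at a width independent of dimension and time. Both GD and the untrained network stay close to chance. The proof shows that sign descent generates its own hysteresis, which freezes a positive fraction of the weight signs. For a second Gaussian task, we prove a separation between GD and Adam with its default momentum parameters in every orthonormal basis.

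## 1 Introduction

Neural networks trained with GD often rely on the simplest predictive feature and neglect the others [5, 6]. This *simplicity bias* is harmful when the simple feature is spurious. Vasudeva, Lee, Sharan and Soltanolkotabi [1] found on several benchmarks that Adam [4] suffers from it less. They also proved a separation on a Gaussian mixture in the plane: gradient flow learns a linear boundary, while Adam without momentum (signGD) learns a nonlinear one.

In that mixture, the simple feature is the first coordinate and the complex feature is the second. SignGD moves both coordinates at the same speed, so it learns both features. DePavia, Charisopoulos and Willett [2] showed that the alignment matters. For every nontrivial rotation, there is a mixture in the same family on which signGD becomes linear after rotating.

The features of real data are seldom individual coordinates. There is also exploratory evidence that AdamW keeps part of its advantage after a random rotation of the input [3], which equal coordinate speeds do not explain. We therefore ask:

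> *Can a coordinate-wise optimizer resist simplicity bias when the coordinates are unrelated to the features?*

We prove that it can. Our contributions are the following.

- **A separation on a rotation-invariant task.** The spurious feature may be arbitrarily strong and the core feature arbitrarily weak. GD merges all neurons with the same output sign (Theorem 1). *Sign descent keeps them apart and aligns their differences with the core feature, with bounds independent of the number of steps* (Theorem 2).

- **A gap from near-chance to near-perfect decoding.** After sign descent, the label can be decoded from the hidden layer with worst-group accuracy $1-\varepsilon$. After GD, or at initialization, every decoder is close to chance. The network's own prediction also uses the core feature after sign descent (Theorem 3). These results extend to finite training sets.

- **A separation for Adam in every basis.** For two isotropic classes with different variances, GD converges to a rank-one first layer in every basis. Adam with default momentum gives a network whose thresholded output is nearly perfect (Theorem 4).

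The mechanism differs from that of [1]. On the random task, sign descent behaves like a spin glass at zero temperature. Its progress on the core feature creates a force that pushes each weight away from zero. We show that this force holds a positive fraction of the weights at their initial signs, so the neurons cannot merge.

## 2 Setup

We consider the network
$$f(\mathbf W;x)=\frac1m\sum_{k=1}^m a_k\,\sigma(w_k^\top x),\qquad \sigma(u)=\max(u,0).$$
The width $m\ge4$ is even. Half of the outer weights $a_k$ are fixed to $+1$ and half to $-1$, and we call the corresponding neurons positive and negative. As in [1, 2], we minimize the population correlation loss $-\mathbb E[yf(\mathbf W;x)]$.

We write $|\cdot|$ for the Euclidean norm and $\hat w=w/|w|$. We also use $\langle u,v\rangle=u^\top v/d$ and $\|u\|^2=\langle u,u\rangle$. Let
$$F(w)=\frac{2}{\sqrt d}\,\mathbb E[y\,\sigma(w^\top x)],$$
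and let $g(w)$ be its gradient with respect to $\langle\cdot,\cdot\rangle$. Up to a fixed positive factor, the negative loss gradient of neuron $k$ at step $t$ is $g_{k,t}=a_kg(w_{k,t})$. The step size is $\eta>0$, and the initial weights are independent $\mathcal N(0,\alpha^2\eta^2)$ variables.

**Gradient Descent.** The update is $w_{k,t+1}=w_{k,t}+\eta g_{k,t}$.

**Sign Descent.** With momentum $\beta\in[0,1)$, the update is [7]
$$w_{k,t+1}=w_{k,t}+\eta\,\mathrm{sign}(\mathbf m_{k,t}),\qquad \mathbf m_{k,t}=\sum_{r=0}^t\beta^{t-r}g_{k,r}.$$

**Adam.** With all operations taken entrywise,
$$w_{k,t+1}=w_{k,t}+\eta\,\frac{\hat{\mathbf m}_{k,t}}{\sqrt{\hat{\mathbf v}_{k,t}}},\qquad 
\hat{\mathbf m}_{k,t}=\frac{\sum_{j=0}^t\beta_1^jg_{k,t-j}}{\sum_{j=0}^t\beta_1^j},\qquad 
\hat{\mathbf v}_{k,t}=\frac{\sum_{j=0}^t\beta_2^jg_{k,t-j}^2}{\sum_{j=0}^t\beta_2^j}.$$
As in [1], the stability constant is zero. We set $0/0=0$. Adam with $\beta_1=\beta_2=0$ is sign descent with $\beta=0$.

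**Dataset.** The label $y$ is uniform on $\{\pm1\}$. Given $y$, a spurious attribute $s\in\{\pm1\}$ equals $y$ with probability $(1+q)/2$, where $q\in[1/2,1]$. The input is
$$x\mid y,s\ \sim\ \mathcal N(s\mu,\Sigma_y),\qquad \mu=\frac{\rho h}{\sqrt d},\qquad \Sigma_y=I+y\tau A. \tag{1}$$
Here $\rho>0$ is the strength of the spurious feature, and $\tau\in(0,1/6]$ is the strength of the core feature. The four pairs $(y,s)$ are the *groups*.

In the *random task*, $h\sim\mathcal N(0,I_d)$ and $A$ is an independent GOE matrix. That is, $A$ is symmetric with independent centered Gaussian entries, of variance $1/d$ above the diagonal and $2/d$ on it. We work on the event $\|A\|_{\rm op}\le3$, whose probability tends to one. The law of $(h,A)$ is invariant under rotations.

The core feature determines the label. On every group, $x^\top Ax$ has mean $(1+o(1))y\tau d$ and standard deviation $O(\sqrt d)$. However, $u^\top Au\to0$ for any unit vector $u$ independent of $A$, so a network of fixed width has to learn the feature.

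## 3 Theoretical Results

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $Z\sim\mathcal N(0,1)$, define
$$\Psi(p,\nu)=\mathbb E\,\sigma(p+\nu Z)=p\,\Phi(p/\nu)+\nu\,\phi(p/\nu).$$
All proofs are in Appendix A.

### 3.1 Random Gaussian Data

**Proposition 1 (Population Gradient).** *Consider (1) with any $h$ and any symmetric $A$ with $\|A\|_{\rm op}\le3$. For $w\neq0$, let*
$$p=\rho\langle h,w\rangle,\quad n=\|w\|^2,\quad e=\langle w,Aw\rangle,\quad \nu_\pm=\sqrt{n\pm\tau e},\quad k(\nu)=\frac{\phi(p/\nu)}{\nu}.$$
*Then $F(w)=qp+\Psi(p,\nu_+)-\Psi(p,\nu_-)$ and*
$$g(w)=\lambda h+bAw+\gamma w, \tag{2}$$
*where*
$$\lambda=\rho\big(q+\Phi(p/\nu_+)-\Phi(p/\nu_-)\big),\qquad b=\tau\big(k(\nu_+)+k(\nu_-)\big),\qquad \gamma=k(\nu_+)-k(\nu_-).$$
*Moreover, $\rho/3\le\lambda\le2\rho$ and $\|g(w)-\lambda h\|\le1$.*

The three terms in (2) are a field from the spurious feature, an interaction between coordinates, and a self-coupling. In the rest of this subsection we assume $\rho\ge\rho_0$, where $\rho_0$ is a sufficiently large absolute constant.

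**Theorem 1 (GD merges the neurons).** *Consider the random task with fixed $m$ and any $\eta,\alpha>0$. With probability tending to one as $d\to\infty$, GD satisfies*
$$|\hat w_{k,t}-\hat w_{l,t}|\le C_0\sqrt{\frac{1+\alpha}{t}}$$
*for all $t\ge1$ and all $k,l$ with $a_k=a_l$. The constant $C_0$ is absolute.*

The network therefore approaches one of the form $\sigma(u^\top x)-\sigma(v^\top x)$. Wherever this function is nonzero, its sign is that of the linear function $(u-v)^\top x$. Our main result shows that sign descent avoids this collapse.

**Theorem 2 (Sign descent learns the core feature).** *Consider the random task with fixed $\rho\ge\rho_0$, $\tau\in(0,1/6]$, $q\in[1/2,1]$, $\alpha\in(0,1]$ and $\beta\in[0,1)$. There are a constant $c>0$ and numbers*
$$v_t\ge c,\qquad \kappa_t\ge c\qquad(t=1,2,\dots)$$
*such that, for every $t\geq1$ and all $k\ne l$ with $a_k=a_l$, sign descent satisfies*
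$$\tfrac12|\hat w_{k,t}-\hat w_{l,t}|^2\to v_t,\qquad 
\tfrac{a_k}2(\hat w_{k,t}-\hat w_{l,t})^\top A(\hat w_{k,t}-\hat w_{l,t})\to\kappa_t$$
*in probability as $d\to\infty$.*

Thus the positive neurons spread out more on inputs of class $+1$, and the negative neurons spread out more on inputs of class $-1$. The second limit is zero at initialization. The difficulty is to obtain a single $c$ for all $t$.

The proof has four steps.

1. As $d\to\infty$, a typical weight follows a scalar recursion driven by a Gaussian process. We show that this recursion is monotone in all its inputs.
2. Monotonicity forces $\langle w,Aw\rangle$ to be positive for a positive neuron. When the spurious feature is strong, the function $k$ is increasing, so the self-coupling $\gamma$ is positive too.
3. A positive self-coupling makes each reversal of a weight use up part of a bounded potential. The normalized trajectory therefore has bounded length.
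4. A Gaussian process indexed by a curve of bounded length stays near zero with positive probability. On that event, the self-coupling keeps a weight at its initial sign.

We next translate Theorem 2 into accuracy, using variants of two metrics from [1]. Fix a noise level $\omega>0$. The hidden representation of $x$ is the vector with entries
$$z_k=\sigma(\hat w_k^\top x)+\omega Z'_k,$$
where the $Z_k'$ are independent standard normal variables. The noise prevents a decoder from exploiting infinitesimal differences between neurons.

- The *decoded worst-group accuracy* is $\mathrm{Dec}=\sup_\psi\min_{y,s}\Pr[\psi(z)=y\mid y,s]$, where $\psi$ ranges over all classifiers.
- The *core-only accuracy* is $\mathrm{Core}=\Pr[yf(\mathbf W;x)>0]$ for $x\mid y\sim\mathcal N(0,\Sigma_y)$. Every linear classifier through the origin has core-only accuracy $1/2$.

**Theorem 3 (Accuracy).** *Under the assumptions of Theorem 2, fix $\omega,\varepsilon>0$. There are constants $c,C,m_0>0$ such that, for every $m\ge m_0$ and every $t\ge1$, the following bounds hold with probability tending to one as $d\to\infty$.*

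| | $\mathrm{Dec}$ | $\mathrm{Core}$ |
|---|---|---|
| Initialization | $\le\frac12+o(1)$ | $\le\frac12+o(1)$ |
| GD, step $t$ | $\le\frac12+3\tau+C\sqrt{m/t}$ | $\le\frac12+Cm/\sqrt t$ |
| Sign descent, step $t$ | $\ge1-\varepsilon$ | $\ge\frac12+c$ |

Since $\tau$ and $\varepsilon$ can be arbitrarily small, the gap in decoded accuracy can be arbitrarily close to $1/2$. Population gradients are not essential.

**Proposition 2 (Finite Samples).** *Theorems 2 and 3 also hold for the empirical correlation loss on $N$ independent samples with $N/d\to\infty$. If $\eta\sqrt d\to0$, they hold for the empirical logistic loss as well.*

The high rank of the core feature is essential. This reconciles our results with the fragility found in [2].

**Proposition 3 (Low Rank).** *In Theorem 2, replace $A$ by a deterministic symmetric matrix with $\|A\|_{\rm op}\le3$ and rank $o(d)$. Then, for every fixed $t$,*
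$$\eta^{-1}\|w_{k,t}-w_{k,0}-\eta t\,a_k\,\mathrm{sign}(h)\|\to0$$
*in probability. In particular, the two limits in Theorem 2 become $O(t^{-2})$ and $0$.*

### 3.2 Isotropic Data

We now take $A=I$ in (1), with a deterministic mean $\mu$. The classes then differ in their overall variance. A rotation changes only the direction of $\mu$, so a statement about all $\mu$ of a given length covers all orthonormal bases. In this setting we can analyze Adam itself and let $t\to\infty$ at fixed $d$.

**Theorem 4 (Adam in every basis).** *Fix $\tau\in(0,1/6]$, $\alpha\in(0,1]$, $\varepsilon>0$, and $\beta_1,\beta_2\in[0,1)$ with $\beta_1^2<\beta_2$. There are $\rho_1>0$ and $m_0$ such that the following hold for all $m\ge m_0$, all $d\ge d_0(m)$, and every $\mu$ with $0<|\mu|\le\rho_1$.*

1. *Under GD, every limit point of $\mathbf W_t/t$ has all its rows parallel to $\mu$. Every classifier built on such a first layer has worst-group accuracy at most $\frac12+3\tau$.*
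2. *Under Adam, with probability at least $1-\varepsilon$ over the initialization, the classifier*
$$\mathrm{sign}\Big(\frac{f(\mathbf W_t;x)}{\eta t\sqrt d}-\frac{\phi(0)}2\Big)$$
*has worst-group accuracy at least $1-\varepsilon$ for all sufficiently large $t$.*

The default values $(\beta_1,\beta_2)=(0.9,0.999)$ are covered. Here the positive neurons have a positive self-coupling from the start, and random neurons already respond to the variance. Theorem 4 thus shows that Adam *preserves* a feature that GD gives up for an arbitrarily weak linear one. Theorem 2 concerns a feature that must be learned.

## 4 Related Work

**Simplicity Bias of GD.** Shah et al. [5] and Morwani et al. [6] show that networks can rely almost entirely on a linear feature. Maennel et al. [8] describe the merging of ReLU neurons into a few directions. LaBonte and Muthukumar [9] prove that SGD favors a linear shortcut over an XOR feature. Theorem 1 is an elementary result of this kind.

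**Implicit Bias of Adam.** Adam and sign descent are tied to margin maximization under the $\ell_\infty$ norm, for linear models [10] and homogeneous networks [11, 12]. The results for networks give stationarity conditions, which need not determine whether the learned predictor is linear [1]. Xie and Li [13] relate AdamW and sign descent to the Frank–Wolfe method on a cube. Chen et al. [14] use the $\ell_1$ norm of the momentum in a Lyapunov function. Our Lemma 3 draws on both ideas. Sakai and Ichikawa [15] study the persistence of initial weight signs in connection with model compression.

**Adam vs GD under Rotations.** The closest works are [1], whose training setup we use, and [2]. Their analyses of learned decision boundaries concern two-dimensional data. Treny Ortega [3] shows experimentally that spreading a shortcut over many coordinates can reverse the advantage of AdamW. To our knowledge, Theorem 2 is the first proof that a sign-based optimizer resists simplicity bias on a rotation-invariant ensemble of tasks.

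**Mean-Field Dynamics.** We use state evolution for approximate message passing [16, 17, 18], together with the reduction of first-order methods to that form [19]. Related scalar equations describe the Sherrington–Kirkpatrick spin glass, where Eissfeller and Opper [20] studied memory of the initial state numerically. State evolution describes any fixed number of steps but gives no bounds that are uniform in that number. Obtaining such bounds is our main technical contribution. Our small-ball estimate follows the chaining method of Talagrand [23].

## 5 Conclusion

Resistance to simplicity bias does not require features that are aligned with the coordinates. In a random basis, the sign operation loses a weak core feature of low rank. With a full-rank random core feature, it creates hysteresis, which keeps the neurons diverse and stores the feature in their differences. Natural next steps are to extend Theorem 2 to Adam's second-moment estimate and to determine how much mini-batch noise the mechanism tolerates.

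# Appendix

## A Omitted Proofs

Since $g$ is homogeneous of degree zero, we set $\eta=1$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\rho,\tau,q,\alpha,\beta,\omega$, but never on $d$, $m$ or the time horizon. Constants written $C_0$ are absolute.

We use three published results.

**Pitt's theorem [21].** If a Gaussian vector has nonnegative covariances, then any two square-integrable, coordinatewise nondecreasing functions of it have nonnegative covariance.

**Šidák's inequality [22].** A centered Gaussian vector $(X_i)$ satisfies $\Pr[|X_i|\le u_i\ \forall i]\ge\prod_i\Pr[|X_i|\le u_i]$.

**State evolution [18, Theorem 2.4].** Let $A$ be a GOE matrix, independent of finitely many side vectors with i.i.d. Gaussian rows. Let $u_1$ be one of these vectors. Let $z_j=Au_j-\sum_{i<j}B_{ji}u_i$, and let $u_{j+1}$ be a Lipschitz function, applied entrywise, of $z_1,\dots,z_j$ and the side vectors. Define scalars $U_j$ by the same functions of one side row and of an independent centered Gaussian vector $(\xi_j)$ with $\mathbb E\xi_i\xi_j=\mathbb EU_iU_j$. Suppose that these covariance matrices are nonsingular and that $B_{ji}=\mathbb E[\partial U_j/\partial\xi_i]$. Then, for any fixed number of steps, the empirical law of the rows of $(\text{side},u,z)$ converges almost surely in Wasserstein-2 distance to the law of $(\text{side},U,\xi)$.

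### A.1 Population Gradient and GD

*Proof of Proposition 1.* On group $(y,s)$, the variable $w^\top x/\sqrt d$ has law $\mathcal N(sp,\nu_y^2)$. The formula for $F$ follows from $\Psi(-p,\nu)=\Psi(p,\nu)-p$. Next,
$$\partial_p\Psi=\Phi(p/\nu),\qquad \partial_\nu\Psi=\phi(p/\nu),\qquad \nabla\nu_\pm=(w\pm\tau Aw)/\nu_\pm,$$
which gives (2).

We have $\frac12I\preceq\Sigma_y\preceq\frac32I$. Hence $\|\nabla\nu_\pm\|\le\sqrt{3/2}$ and $\|g-\lambda h\|\le2\phi(0)\sqrt{3/2}<1$. Finally,
$$|\Phi(p/\nu_+)-\Phi(p/\nu_-)|\le\phi(1)\,|\log(\nu_+/\nu_-)|<1/6,$$
which gives the bounds on $\lambda$. ∎

The formula also shows that $-F(-w)$ is the function $F(w)$ with $A$ replaced by $-A$. So the negative of a negative neuron evolves as a positive neuron does for $-A$. It suffices to prove Theorems 1 and 2 for positive neurons.

*Proof of Theorem 1.* With probability tending to one, $\|h\|\in[0.99,1.01]$ and $\|w_{k,0}\|\le2\alpha$ for all $k$. Let $t_1=\lceil\alpha\rceil$. For $t\ge t_1$ and $\rho_0$ large, Proposition 1 gives
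$$\langle h,w_{k,t}\rangle\ge\rho t/4,\qquad\|w_{k,t}\|\le3\rho t.$$
Both bounds extend to the segment between two positive neurons. On that segment, $\rho/15\le p/\nu_\pm\le2\rho$ and $\nu_\pm\ge\rho t/6$.

The second derivative of $\Psi(p,\nu)$ in a direction $u$ is
$$\frac{\phi(p/\nu)}\nu\Big(Dp[u]-\frac p\nu D\nu[u]\Big)^2+\phi(p/\nu)\,D^2\nu[u,u],\qquad 0\le D^2\nu[u,u]\le\frac{3\|u\|^2}{2\nu}.$$
Thus the Hessian of $F$ on the segment has norm at most $C_0\rho\,\phi(\rho/15)/t\le1/(2t)$.

The difference $\Delta_t$ of the two neurons therefore satisfies $\|\Delta_{t+1}\|\le(1+\frac1{2t})\|\Delta_t\|$. It follows that $\|\Delta_t\|\le12\rho\sqrt{t_1t}$. Dividing by $\|w_{k,t}\|\ge\rho t/5$ proves the claim for $t\ge t_1$. For $t<t_1$ the claim is trivial. ∎

### A.2 A Monotone Scalar Process

Fix a horizon $T$ and two positive neurons $w_t,w_t'$ trained by sign descent. All time indices lie in $\{0,\dots,T\}$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

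Take independent variables $H\sim\mathcal N(0,1)$ and $W_0,W_0'\sim\mathcal N(0,\alpha^2)$. Independently, take a common noise $\xi^{\rm com}\sim\mathcal N(0,Q)$. Obtain $\xi$ and $\xi'$ by adding two independent $\mathcal N(0,K)$ vectors to $\xi^{\rm com}$, and put $P=Q+K$. Consider the recursion
$$\begin{gathered}
Y_t=\xi_t+\sum_{r<t}R_{tr}W_r,\qquad G_t=\lambda_tH+b_tY_t+\gamma_tW_t,\\
M_t=\sum_{r\le t}\beta^{t-r}G_r,\qquad S_t=\mathrm{sign}(M_t),\qquad W_{t+1}=W_t+S_t.
\end{gathered}\tag{3}$$
Define $W'_t$ in the same way from $(H,W_0',\xi')$.

**Lemma 1.** *The deterministic parameters $Q,K,R,\lambda,b,\gamma$ can be chosen so that the following hold.*

*(a) $P_{tr}=\mathbb E W_tW_r$ and $Q_{tr}=\mathbb E W_tW_r'$. The numbers $\lambda_t,b_t,\gamma_t$ are given by Proposition 1 with $p=\rho\,\mathbb EHW_t$, $n=P_{tt}$ and $e=e_t:=\mathbb EW_tY_t$. Also, $\|G_t-\lambda_tH\|_2\le1$.*

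*(b) The inner products $\langle h,w_t\rangle$, $\langle w_t,w_t\rangle$, $\langle w_t,w_t'\rangle$, $\langle w_t,Aw_t\rangle$, $\langle w_t',Aw_t\rangle$ converge in probability to $\mathbb EHW_t$, $P_{tt}$, $Q_{tt}$, $e_t$, $\mathbb EW_t'Y_t$, respectively. This remains true if each gradient has an error whose norm $\|\cdot\|$ tends to zero in probability.*

*(c) All $\gamma_t$ and all entries of $R,P,K$ are nonnegative. The variables in (3) are nondecreasing functions of $(H,W_0,\xi)$, and $\Pr[|M_t|\le u]\le u$ for all $u>0$.*

*(d) With $\pi_{tr}=\lambda_rR_{tr}/b_r$,*
$$\mathbb E\xi_jW_t=\sum_{r<t}R_{tr}P_{rj},\qquad \mathbb E\xi_jW_t'=\sum_{r<t}R_{tr}Q_{rj},\qquad \sum_{r<t}\pi_{tr}=\mathbb EHW_t\in[2t/3,t]. \tag{4}$$
*At every time $t\ge1$,*
$$t/3\le\nu_\pm\le3t,\qquad\rho/4\le p/\nu_\pm\le2\rho. \tag{5}$$

*Proof.* **Smoothing.** First replace $\mathrm{sign}(M_t)$ by $\tanh(M_t/\delta)$ for a small $\delta>0$. Define the parameters recursively by (a) and by $R_{tr}=\mathbb E[\partial W_t/\partial\xi_r]$. Given $(H,\xi^{\rm com})$, the processes $W$ and $W'$ are independent and identically distributed. Thus $Q$ is the Gram matrix of their conditional means, and
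$$K_{tr}=\mathbb E\,\mathrm{Cov}(W_t,W_r\mid H,\xi^{\rm com}). \tag{6}$$
Both matrices are positive semidefinite, as the construction requires.

Gaussian integration by parts gives the first two identities in (4). It also gives the third identity, because $H$ and $\xi_r$ enter $W_t$ only through the combinations $\lambda_rH+b_r\xi_r$. In particular,
$$\mathbb EW_tY_j=\mathbb EW_t\xi_j+\mathbb EW_j\xi_t,\qquad e_t=2\sum_{r<t}R_{tr}P_{tr}. \tag{7}$$
By Cauchy–Schwarz, $|e_t|\le2P_{tt}$. So the coefficients at time $t$ are well defined whenever $P_{tt}>0$.

The Gram matrix of $(W_r,W_r')_{r\le t}$ is nonsingular, by induction. Indeed, $W_{t+1}$ is strictly increasing in $\xi_t$, while the other variables $W_r,W_r'$ of index at most $t+1$ are not functions of $\xi_t$. The same holds for $W_{t+1}'$ and $\xi_t'$.

Let $w_t^\delta$ be the vector iterates that use the smoothed sign and the gradients $\lambda_th+b_tAw_t^\delta+\gamma_tw_t^\delta$. Write $Aw_t^\delta=z_t+\sum_{r<t}R_{tr}w_r^\delta$ and interleave the two neurons. State evolution applies, and the rows converge in Wasserstein-2 distance to the smoothed scalar process. Hence these gradients differ from $g(w_t^\delta)$ by $o(1)$. Proposition 1 then gives $\|G_t-\lambda_tH\|_2\le1$.

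**Growth.** We may write $M_t=\Lambda_t(H+\Pi_t)$, where $\Lambda_t=\sum_{r\le t}\beta^{t-r}\lambda_r$ and $\|\Pi_t\|_2\le3/\rho$. Therefore
$$\mathbb EHS_t\ge\mathbb E|H|-6/\rho-\delta\ge2/3.$$
This gives $\mathbb EHW_t\in[2t/3,t]$, and $2t/3\le\|W_t\|_2\le2t$ for $t\geq1$. The bounds (5) follow.

**Positivity.** At time zero, $e_0=\gamma_0=0$ and $P_{00}=K_{00}=\alpha^2$. Suppose that the sign conditions in (c) hold for all indices below $t$. Then $W_t$ is odd and nondecreasing in $(H,W_0,\xi_0,\dots,\xi_{t-1})$, so $R_{tr}\ge0$. Pitt's theorem gives $P_{tr}\ge0$. Applied conditionally in (6), it gives $K_{tr}\ge0$.

By (7), $e_t\ge0$, so $\nu_+\ge\nu_-$. The derivative
$$k'(\nu)=\frac{(p^2/\nu^2-1)\,\phi(p/\nu)}{\nu^2} \tag{8}$$
is positive on $[\nu_-,\nu_+]$ by (5). Hence $\gamma_t\ge0$, which closes the induction. With the other inputs fixed, $M_t$ increases in $H$ at rate at least $\rho/3$. This proves $\Pr[|M_t|\le u]\le u$.

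**Removing the smoothing.** For fixed $T$, the parameters are bounded uniformly in $\delta$, and each $b_r$ is bounded away from zero. For $R$, boundedness follows from positivity and (4). Choose a sequence $\delta\to0$ along which all parameters converge, and couple the Gaussian vectors through the square roots of their covariances.

By induction on $t$, the scalar variables converge in $L^2$ to the solution of (3). The induction uses the bound $\Pr[|M_t|\le u]\le u$, which excludes an atom at zero in the limit. Properties (a), (c) and (d) pass to the limit.

It remains to compare $w_t$ with $w_t^\delta$. Take $d\to\infty$ first and $\delta\to0$ second. Suppose that $\|w_r-w_r^\delta\|\to0$ in probability for all $r\le t$. Away from the origin, $g$ is locally Lipschitz with constants independent of $d$. Hence the momenta satisfy $\|\mathbf m_t-\mathbf m_t^\delta\|\to0$, even in the presence of vanishing gradient errors. For any $u>0$,
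$$\|\mathrm{sign}(\mathbf m_t)-\tanh(\mathbf m_t^\delta/\delta)\|^2\le\frac{4\,\#\{i:|\mathbf m^\delta_{t,i}|\le u\}}d+\frac{4\|\mathbf m_t-\mathbf m_t^\delta\|^2}{u^2}+(1-\tanh(u/\delta))^2.$$
In the limit, the right side is at most $4u$. As $u$ is arbitrary, $\|w_{t+1}-w_{t+1}^\delta\|\to0$. This proves (b). ∎

From now on we work with the limiting process (3). Identities (6) and (7) hold for it as well.

### A.3 The Self-Coupling Stays Positive

**Lemma 2.** *There is $c_*>0$, independent of $T$, such that $t\gamma_t\ge c_*$ for all $t\ge1$. Moreover, $\|Y_t\|_4\le Ct$ for $t\geq 1$.*

*Proof.* We have $b_0=2\tau\phi(0)/\alpha$. For $t\ge1$, the bounds (5), formula (8) and the identity $\nu_+-\nu_-=2\tau e_t/(\nu_++\nu_-)$ give
$$tb_t\ge c,\qquad t\gamma_t\ge c\,e_t/t^2,\qquad t(b_t+\gamma_t)\le\tau\theta, \tag{9}$$
where $\theta=C_0\rho^2\phi(\rho/4)$. We take $\rho_0$ large enough that $\theta\le1/200$. For the first claim, it suffices to prove $e_t\ge ct^2$.

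Let $J=1+|W_0|/\alpha$. Then $|W_r|\le rJ$ for $r\ge1$, and $b_r|W_r|\le J$ for all $r\ge0$. By (4),
$$|Y_t-\xi_t|\le\sum_{r<t}\pi_{tr}\frac{b_r|W_r|}{\lambda_r}\le tJ.$$
This proves the $L^4$ bound. It also gives $|G_t-\lambda_tH|\le B_t$, where
$$B_0=b_0|\xi_0|,\qquad B_t=\tau\theta\,(|\xi_t|/t+J)\quad(t\ge1).$$

Consequently, $S_t=\mathrm{sign}(H)$ unless $|H|\le\tilde B_t:=\Lambda_t^{-1}\sum_{r\le t}\beta^{t-r}B_r$. The pair $(\tilde B_t,\xi_0)$ is independent of $H$, and
$$\|\tilde B_t\|_2\le\frac{3\tau}\rho(4\theta+\beta^t).$$
We draw two conclusions.

First, $\Pr[S_t\ne\mathrm{sign}(H)]\le1/8$, so $\mathbb ES_tS_r\ge1/2$. Monotonicity gives $\mathbb EW_0S_r\ge0$. Therefore
$$P_{tr}\ge\alpha^2+tr/2. \tag{10}$$

Second, $\mathbb E\xi_0S_t=\mathbb E[\xi_0(S_t-\mathrm{sign}(H))]\le2\alpha\|\tilde B_t\|_2$. By (4) and positivity,
$$\alpha^2R_{t0}\le\mathbb E\xi_0W_t\le\frac{6\alpha\tau}\rho\Big(4\theta t+\frac1{1-\beta}\Big).$$
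Since $\lambda_0\le\rho$, this gives $\pi_{t0}\le t/6+8/(1-\beta)$. Thus $\sum_{1\le r<t}\pi_{tr}\ge t/3$ for all $t\ge48/(1-\beta)$.

Finally, (7), (9) and (10) give
$$e_t=2\sum_{r<t}\pi_{tr}\frac{b_r}{\lambda_r}P_{tr}\ge c\Big(\pi_{t0}+t\sum_{1\le r<t}\pi_{tr}\Big).$$
For $t\ge48/(1-\beta)$, this is at least $ct^2$. For the finitely many smaller $t\geq1$, it is at least $ct$ by (4). Decreasing $c$ completes the proof. ∎

### A.4 The Trajectory Has Bounded Length

For $t\ge1$, let $X_t=(W_t-W_0)/t\in[-1,1]$ be the average update, and let $V_t=S_t-X_t$. Then $X_{t+1}-X_t=V_t/(t+1)$.

**Lemma 3.** $\sum_{t=1}^{T-1}\|X_{t+1}-X_t\|_1\le C$.

*Proof.* **The objective in the limit.** Let $\mathcal H\subset L^2$ be the span of $W_0,\dots,W_T$. The map $W_t\mapsto\xi_t$ extends to a linear isometry $U\mapsto\xi(U)$. Define the symmetric form
$$\mathcal A(U,V)=\mathbb E[U\xi(V)+V\xi(U)].$$
By (7), $\mathcal A(W_t,U)=\mathbb EY_tU$ for $U\in\mathcal H$. Also $|\mathcal A(U,V)|\le2\|U\|_2\|V\|_2$. Since $\xi(U)$ and $\xi(V)$ are Gaussian, Hölder's inequality gives the further bound
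$$|\mathcal A(U,V)|\le C\big(\|U\|_{4/3}\|V\|_2+\|U\|_2\|V\|_{4/3}\big). \tag{11}$$

Define $F$ on $\mathcal H$ by the formula in Proposition 1, with $p=\rho\,\mathbb EHU$, $n=\mathbb EU^2$ and $e=\mathcal A(U,U)$. The points $\bar W_t=W_t/t$ lie in the convex set
$$\{U\in\mathcal H:\ \mathbb EHU\ge2/3,\ \|U\|_2\le2\}.$$
On this set, $F$ and its first three derivatives are bounded by $C$, and the coefficient $\gamma$ is $C$-Lipschitz. Moreover,
$$DF(\bar W_t)[U]=\mathbb EG_tU,\qquad D^2F(\bar W_t)[\bar W_t,\cdot\,]=0,\qquad\|\bar W_{t+1}-\bar W_t-V_t/t\|_2\le C/t^2. \tag{12}$$
The middle identity holds because $F$ is homogeneous of degree one.

Put $\mathcal E_p=\sum_{t=1}^{T-1}\|V_t\|_p^2/t$. We bound $\mathcal E_1$, then $\mathcal E_2$, and then the length.

**Step 1: $\mathcal E_1\le C$.** For $U\in\mathcal H$ and $0\le r\le t$, the derivative bounds and $\|G_r\|_2\le C$ give
$$|\mathbb E(G_t-G_r)U|\le C\|U\|_2\,(t-r)/t.$$
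Hence $\mathbb EG_tV_t=(1-\beta)\mathbb EM_tV_t+O(1/t)$. By (12) and Taylor's formula,
$$F(\bar W_{t+1})-F(\bar W_t)=\frac{1-\beta}t\,\mathbb EM_tV_t+O(t^{-2}).$$

The variable $V_t$ is zero or has the sign of $M_t$, and $|V_t|\le2$. By Lemma 1(c), $\mathbb EM_tV_t\ge u(\|V_t\|_1-2u)$ for all $u\geq0$. Taking $u=\|V_t\|_1/4$ gives $\mathbb EM_tV_t\ge\|V_t\|_1^2/8$. Summing over $t$ proves the bound, since $F$ is bounded.

**Step 2: $\mathcal E_2\le C$.** We have $|M_{t+1}|-|M_t|\ge S_t(M_{t+1}-M_t)$ and
$$M_{t+1}-M_t=\beta^{t+1}G_0+\sum_{r=0}^t\beta^{t-r}(G_{r+1}-G_r).$$
For $1\le r\le t<T$, we also have $\|S_t-\bar W_r-V_t\|_2\le C(t-r+1)/r$. So (12) gives
$$\mathbb ES_t(G_{r+1}-G_r)=\frac1rD^2F(\bar W_r)[V_t,V_r]+O\Big(\frac{t-r+1}{r^2}\Big).$$
After multiplication by $\beta^{t-r}$, these errors have bounded sum. The terms with $r=0$ and the terms $\beta^{t+1}G_0$ also have bounded sum. Since $\mathbb E|M_T|\le C$, telescoping yields
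$$\sum_{1\le r\le t<T}\frac{\beta^{t-r}}r\,D^2F(\bar W_r)[V_t,V_r]\le C. \tag{13}$$

We now bound the left side from below. Write $\bar\gamma_r=r\gamma_r$. By the chain rule,
$$D^2F(\bar W_r)[U,V]=\bar\gamma_r\,\mathbb EUV+rb_r\,\mathcal A(U,V)+\mathcal R_r(U,V).$$
Here $\mathcal R_r$ is a bilinear form, with bounded coefficients, in the three numbers $\mathbb EHU$, $\mathbb E\bar W_rU$, $\mathbb EY_rU/r$ and their analogues for $V$. The variables $H$, $\bar W_r$ and $Y_r/r$ are bounded in $L^4$, so each of the three numbers is at most $C\|U\|_{4/3}$ in absolute value. Together with (11), this gives
$$D^2F(\bar W_r)[V_t,V_r]\ge\bar\gamma_r\,\mathbb EV_tV_r-C\big(\|V_t\|_{4/3}\|V_r\|_2+\|V_t\|_2\|V_r\|_{4/3}\big). \tag{14}$$

Consider the error term in (14). We have $1/r\le\sqrt{(1+t-r)/(tr)}$ and $\|V\|_{4/3}^2\le\|V\|_1\|V\|_2$. By Young's convolution inequality and Cauchy–Schwarz, its total contribution to (13) is at most
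$$C\,\mathcal E_{4/3}^{1/2}\,\mathcal E_2^{1/2}\le C\,\mathcal E_1^{1/4}\,\mathcal E_2^{3/4}$$
in absolute value.

Consider the main term. We have $c_*\le\bar\gamma_r\le C$ and $|\bar\gamma_t-\bar\gamma_r|\le C(t-r)/r$. Therefore
$$\frac{\bar\gamma_r}r=\sqrt{\frac{\bar\gamma_t\bar\gamma_r}{tr}}+O\Big(\frac{t-r}{r^2}\Big).$$
Set $\tilde V_t=\sqrt{\bar\gamma_t/t}\,V_t$. Up to a bounded error, the main term contributes
$$\sum_{r\le t}\beta^{t-r}\,\mathbb E\tilde V_t\tilde V_r=\frac12\sum_t\|\tilde V_t\|_2^2+\frac12\sum_{t,r}\beta^{|t-r|}\,\mathbb E\tilde V_t\tilde V_r\ge\frac{c_*}2\,\mathcal E_2,$$
because the matrix $(\beta^{|t-r|})$ is positive semidefinite. Thus (13) and Step 1 imply $\mathcal E_2\le C+C\mathcal E_2^{3/4}$. Hence $\mathcal E_2\le C$.

**Step 3: the length.** Since $X_tV_t=(S_t-V_t)V_t=|V_t|-V_t^2$, we have
$$X_{t+1}^2-X_t^2\ge\frac{2(|V_t|-V_t^2)}{t+1}.$$
Sum over $t$, take expectations, and use $X_T^2\le1$. This gives $\sum_t\|V_t\|_1/(t+1)\le\frac12+\mathcal E_2\le C$. ∎

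### A.5 Frozen Weights

**Lemma 4.** $K_{tr}\ge c\,t\max(r,1)$ *for all $t\ge1$ and $r\ge0$.*

*Proof.* **The noise can stay small.** We have $\|X_t-X_r\|_2^2\le2\|X_t-X_r\|_1$. By Lemma 3, the set $\{0,X_1,\dots,X_T\}$ therefore has a $2^{-j}$-net $\mathcal N_j$ in $L^2$ with at most $C4^j$ points. Take $\mathcal N_0=\{0\}$. For large $j$, the net is the whole set.

Link each point of $\mathcal N_j$ to a point of $\mathcal N_{j-1}$ within distance $2^{1-j}$. Fix $\delta>0$. If $\xi(\cdot)$ changes by at most $\delta/(2j^2)$ along every link at every level $j\ge1$, then $|\xi(X_t)|\le\delta$ for all $t$. By Šidák's inequality, the event
$$\mathcal B=\Big\{|H|\le\delta,\ \ |\xi_0|\le\delta,\ \ \max_t|\xi(X_t)|\le\delta\Big\}$$
satisfies
$$\Pr[\mathcal B]\ge\Pr[|Z|\le\delta]^2\prod_{j\ge1}\Pr\big[|Z|\le\delta2^{j-2}/j^2\big]^{C4^j}.$$
The product converges to a positive number that does not depend on $T$.

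**Small noise freezes a weight.** Since $\xi_t=t\,\xi(X_t)+\xi_0$, on $\mathcal B$ we have $|\lambda_tH+b_t\xi_t|\le C\delta$ for all $t\ge0$. Choose $\delta$ so that this bound is at most $c_*/3$.

Suppose that $\mathcal B$ holds and $W_0\ge2$. We claim that $W_t\ge t$ for all $t$. This is clear for $t\le1$. Suppose it holds up to time $t\ge1$. By $R\ge0$ and Lemma 2, we have $G_r\ge2c_*/3$ for $1\le r\le t$, while $G_0\ge-c_*/3$. So $M_t>0$ and $W_{t+1}\ge t+1$. By symmetry, $\mathcal B$ and $W_0\le-2$ imply $W_t\le-t$ for all $t$.

**Covariance.** Apply the law of total covariance to (6):
$$K_{tr}=\mathbb E\,\mathrm{Cov}(W_t,W_r\mid H,\xi)+\mathbb E\,\mathrm{Cov}\big(\mathbb E[W_t\mid H,\xi],\ \mathbb E[W_r\mid H,\xi]\ \big|\ H,\xi^{\rm com}\big).$$
The second term is nonnegative by Pitt's theorem. The first equals
$$\tfrac12\,\mathbb E(W_t-\tilde W_t)(W_r-\tilde W_r),$$
where $\tilde W$ is obtained by resampling only $W_0$. By monotonicity, this product is always nonnegative. It is at least $4t\max(r,1)$ on the event $\mathcal B\cap\{W_0\ge2,\ \tilde W_0\le-2\}$, which has probability $\Pr[\mathcal B]\,\Phi(-2/\alpha)^2\ge c$. ∎

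*Proof of Theorem 2.* Take any $T\ge t$. By Lemma 1(b), the first limit is $v_t=K_{tt}/P_{tt}$. By (4), $\mathbb EW_t'Y_t=2\sum_{r<t}R_{tr}Q_{tr}$. Together with (7), this identifies the second limit as
$$\kappa_t=\frac{e_t-\mathbb EW_t'Y_t}{P_{tt}}=\frac2{P_{tt}}\sum_{r<t}\pi_{tr}\frac{b_r}{\lambda_r}K_{tr}.$$
We have $P_{tt}\le4t^2$, $b_r\ge c/\max(r,1)$ and $\sum_{r<t}\pi_{tr}\ge2t/3$. Lemma 4 now gives $v_t\ge c$ and $\kappa_t\ge c$. ∎

### A.6 Accuracy

*Proof of Theorem 3.* Condition on the task and the weights. On each group, the pre-activations $(\hat w_k^\top x)_{k\le m}$ form a Gaussian vector. If the laws of $z$ on the groups $(+1,s)$ and $(-1,s)$ are within total variation distance $D$, then $\mathrm{Dec}\le(1+D)/2$.

**Initialization.** We have $\hat w_k^\top\Sigma_y\hat w_l\to\mathbf 1[k=l]$ for both labels. Given $s$, the means do not depend on $y$. So the total variation distance tends to zero. The same holds when the mean is removed, which gives both bounds.

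**GD.** Replace each $\hat w_k$ by the direction of one fixed neuron with the same output sign. By Theorem 1, this moves the noiseless representation by at most $C\sqrt{m/t}$ in expectation. Because of the added Gaussian noise, the law of $z$ changes by at most $C\sqrt{m/t}$ in total variation.

The new representation depends on $x$ only through a two-dimensional projection. Given $s$, that projection has covariance $I+y\tau B$ with $\|B\|_{\rm op}\le3$, and its mean does not depend on $y$. Each of these two Gaussians is within Kullback–Leibler divergence $9\tau^2$ of the one with covariance $I$. By Pinsker's inequality, they are within total variation distance $5\tau$ of each other. This proves the bound on $\mathrm{Dec}$.

Now let $x\sim\mathcal N(0,\Sigma_y)$. Outside an event of probability $Cm/\sqrt t$, the neurons with a given output sign are either all active or all inactive. In that case $mf=\sigma(u^\top x)-\sigma(v^\top x)$, where $u$ and $v$ are the sums of the positive and negative neurons. Then $yf>0$ implies $y(u-v)^\top x>0$, which has probability at most $1/2$.

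**Sign descent.** Put $\varsigma_\pm^2=v_t\pm\tau\kappa_t$. We have $v_t\le1$ and $\kappa_t\le3v_t$. By Theorem 2, uniformly in $t$,
$$\varsigma_-\ge c,\qquad\varsigma_+-\varsigma_-\ge c,\qquad\varsigma_+\le2. \tag{15}$$
By Lemma 1(b), the pre-activations of the positive neurons converge in law to an exchangeable Gaussian vector. In the limit they have the form
$$U+\varsigma_y(Z_k-\bar Z).$$
Here $U$ is their average, the $Z_k$ are independent standard normal variables independent of $U$, and $\bar Z$ is the average of the $Z_k$. The mean and variance of $U$ are bounded by $C$. The same description holds for the negative neurons, with average $U'$ and spread $\varsigma_{-y}$.

*Decoding.* Let $\mathcal M(u,\varsigma)\in\mathbb R^2$ consist of the first two moments of $\sigma(u+\varsigma Z)$. We claim that
$$\mathcal M(u,\varsigma_+)\ne\mathcal M(u',\varsigma_-)\qquad\text{for all }u,u'.$$
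Let $X=\sigma(u+\varsigma_+Z)$ and $X'=\sigma(u'+\varsigma_-Z)$. As a function of $Z$, the difference $X-X'$ is nonpositive below some point and nonnegative above it. The sum $X+X'$ is nondecreasing; let $x_0$ be its value at that point. If $\mathbb EX=\mathbb EX'$, then
$$\mathbb EX^2-\mathbb EX'^2=\mathbb E(X-X')(X+X'-x_0)>0,$$
which proves the claim.

Choose $L$ with $\Pr[|U|>L]\le\varepsilon/3$ on every group. By compactness and (15), the two curves $\{\mathcal M(u,\varsigma_\pm):|u|\le L\}$ are separated by a positive distance independent of $t$.

The decoder computes the averages of $z_k$ and $z_k^2-\omega^2$ over the positive neurons, and returns the label of the nearer curve. On $\{|U|\le L\}$, these averages differ from $\mathcal M(U,\varsigma_y)$ by $O(m^{-1/2})$ in expectation, uniformly in $t$. For large $m_0$, the limiting error is at most $2\varepsilon/3$ on every group.

*Core-only accuracy.* Let $y=+1$; the other case is symmetric. The neurons have asymptotically equal norms. So a positive multiple of $f$ differs from
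$$\Delta=\Psi(U,\varsigma_+)-\Psi(U',\varsigma_-)$$
by at most $C/\sqrt m+o(1)$ in $L^1$. The pair $(U,U')$ is now centered Gaussian. Also $U-U'$ is nondegenerate, because the two averaged neurons have overlaps of opposite signs with $h$.

By (15), for each $L$ there is $c_L>0$, independent of $t$, with
$$\Psi(u,\varsigma_+)-\Psi(u,\varsigma_-)\ge c_L\qquad\text{for }|u|\le L.$$
The function $\Psi$ is increasing and 1-Lipschitz in $u$. Consider two disjoint events.

- On $\{U\ge U',\ |U|\le L\}$ we have $\Delta\ge c_L$. This event has probability at least $\frac12-\Pr[|U|>L]$.
- On $\{-c_1/2\le U-U'<0,\ |U|\le1\}$ we have $\Delta\ge c_1/2$. By symmetry and Šidák's inequality, this event has probability at least some $c'>0$ independent of $t$ and $m$.

Choose $L$ with $\Pr[|U|>L]\le c'/4$. Then choose $m_0$ so that the approximation error reaches $\min(c_L,c_1/2)$ with probability at most $c'/4$. This gives $\mathrm{Core}\ge\frac12+c'/2$. ∎

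### A.7 Finite Samples and Low Rank

*Proof of Proposition 2.* It suffices to show that the gradient errors tend to zero in the norm $\|\cdot\|$ during a fixed number of steps. For sign descent we then apply Lemma 1(b). For GD we use the local Lipschitz continuity of $g$, which gives the bound of Theorem 1 up to $o(1)$ at each fixed $t$.

Write $\hat{\mathbb E}$ for the sample average. Since $g(w)=2\sqrt d\,\mathbb E[yx\mathbf 1[w^\top x\ge0]]$, the sampling error is at most
$$2\sup_{w,\ |u|=1}\big|(\hat{\mathbb E}-\mathbb E)\,y\,(u^\top x)\,\mathbf 1[w^\top x\ge0]\big|.$$
With probability tending to one, $\|\hat{\mathbb E}xx^\top\|_{\rm op}\le C$. Clipping $u^\top x$ to $[-L,L]$ then changes the supremum by at most $C/L$. The clipped class has VC-subgraph dimension $O(d)$, so its expected uniform deviation is $O(L\sqrt{d/N})$. Let $d\to\infty$ and then $L\to\infty$.

Up to a common factor $1/2$, the logistic loss multiplies each sample gradient by a number within $|f|/2$ of one. By Cauchy–Schwarz, the additional error is at most
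$$C(\hat{\mathbb E}f^2)^{1/2}\le C\max_k|w_{k,t}|.$$
In the original scaling, this is $O((t+1)\eta\sqrt d)=o(1)$. ∎

*Proof of Proposition 3.* The vectors $w_0$ and $\mathrm{sign}(h)$ have independent centered entries, and $\mathrm{tr}(A^2)/d\to0$. Hence $\|Aw_0\|$ and $\|A\,\mathrm{sign}(h)\|$ tend to zero in probability.

Suppose that a positive neuron satisfies $w_r=w_0+r\,\mathrm{sign}(h)+o(1)$ for all $r\le t$. Then $\|Aw_r\|\to0$, so $e\to0$ and $g(w_r)=q\rho h+o(1)$. The normal law has no atom at zero, so $\mathrm{sign}(\mathbf m_t)=\mathrm{sign}(h)+o(1)$. This closes the induction. Negative neurons follow by symmetry. ∎

### A.8 Isotropic Data

*Proof of Theorem 4.* Write $\rho=|\mu|\le1$, so that $\|h\|=1$. With $A=I$, Proposition 1 becomes
$$g(w)=\lambda h+\Gamma\,\frac w{\|w\|},\qquad\Gamma=\sqrt{1+\tau}\,\phi(p/\nu_+)-\sqrt{1-\tau}\,\phi(p/\nu_-).$$
Since $|p|/\nu_+\le1$ and $\nu_-<\nu_+$, we have $\tau/5\le\Gamma\le1/2$.

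**GD.** Let $w^\perp$ be the component of $w$ orthogonal to $h$. A negative neuron satisfies
$$\|w_{t+1}^\perp\|=\big|1-\Gamma/\|w_t\|\big|\,\|w_t^\perp\|\le\max(\|w_t^\perp\|,1/2).$$
For a positive neuron, $w_t^\perp\ne0$ almost surely, and
$$\frac{\langle h,w_{t+1}\rangle}{\|w_{t+1}^\perp\|}-\frac{\langle h,w_t\rangle}{\|w_t^\perp\|}=\frac\lambda{\|w_{t+1}^\perp\|}.$$
Since $\|w_t\|=O(t)$ and $\lambda\ge\rho/3$, the ratio $\langle h,w_t\rangle/\|w_t^\perp\|$ tends to infinity. In both cases $w_t^\perp/t\to0$. The accuracy bound follows from Pinsker's inequality, as in Appendix A.6.

**Adam: preliminaries.** By Cauchy–Schwarz, each entry of an Adam update has magnitude at most
$$D=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}\ge1.$$
Fix $\zeta\in(0,1/4)$. For each neuron, let
$$\mathcal I=\{i:\ |h_i|\le1/\zeta,\ \ \zeta\le|w_{0,i}|/\alpha\le1/\zeta\}.$$
With probability tending to one, uniformly in $h$, every neuron has $|\mathcal I|\ge(1-2\zeta)d$ and $\|w_0\|\in[\alpha/2,2\alpha]$. Then $\|w_t\|\le3Dt$ for $t\ge1$.

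For a coordinate $i$, write $\ell_t=|w_{t,i}|/\|w_t\|$. We will choose a number $\chi\in(0,\zeta/(3D)]$ that does not depend on $\rho$, and set $\rho_1=\zeta\tau\chi/20$. Whenever $|h_i|\le1/\zeta$ and $\ell_t\ge\chi$, we then have
$$\tau\ell_t/10\le\mathrm{sign}(w_{t,i})\,g_i(w_t)\le\ell_t. \tag{16}$$

**Positive neurons.** We show by induction that, for all $i\in\mathcal I$, we have $\ell_t\ge\chi$ and every update has the sign of $w_{0,i}$. At time zero, $\ell_0\in[\zeta/2,2/\zeta]$. So the first update has the required sign, and its magnitude is one.

Suppose the claim holds for the iterates up to time $t\ge1$. Then $|w_{r,i}|$ is nondecreasing in $r$, and $\|w_r\|\ge1/2$ for $1\le r\le t$. Hence
$$\frac{\ell_r}{\ell_t}\le\frac{\|w_t\|}{\|w_r\|}\le1+2D(t-r)\quad(1\le r\le t),\qquad\frac{\ell_0}{\ell_t}\le\frac{6Dt}\zeta.$$
In all cases $\ell_{t-j}\le6D(1+j)\ell_t/\zeta$. By (16), all gradients so far have the same sign, and the next update has magnitude at least
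$$\chi_0:=\frac{(1-\beta_1)\tau\zeta}{60D\big(\sum_{j\ge0}\beta_2^j(1+j)^2\big)^{1/2}}.$$
It follows that $|w_{t+1,i}|\ge\chi_0(t+1)$ and $\ell_{t+1}\ge\chi_0/(3D)$. The choice $\chi=\chi_0/(3D)$ closes the induction.

The direction of $w_t$ changes by $O(1/t)$ per step, so $g_i(w_{t+1})-g_i(w_t)\to0$. For $i\in\mathcal I$, these gradient entries are also bounded above and away from zero. Their Adam updates therefore converge to $\mathrm{sign}(w_{0,i})$. We conclude that
$$\limsup_{t\to\infty}\|w_t/t-\mathrm{sign}(w_0)\|\le(D+1)\sqrt{2\zeta}. \tag{17}$$

**Negative neurons.** Suppose $|h_i|\le1/\zeta$ and $|w_{t,i}|\ge\zeta t$ with $t\geq1$. By (16), the entry $-g_i(w_t)$ points toward zero and has magnitude at least $\tau\chi/10$. For large $t$, consecutive iterates with this property have the same sign.

All gradient entries are bounded by $3\sqrt d$. After a number of such consecutive steps that does not depend on $t$, the momentum also points toward zero. Hence $|w_{t,i}|\le\zeta t+O(1)$. At most $\zeta^2d$ coordinates have $|h_i|>1/\zeta$, so
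$$\limsup_{t\to\infty}\|w_t/t\|\le(D+1)\zeta. \tag{18}$$

**The classifier.** By (17) and (18), for all large $t$, the function $f(\mathbf W_t;x)/(t\sqrt d)$ is within $C_0D\sqrt\zeta$, in $L^2$ on each group, of
$$\frac1m\sum_{k:\,a_k=1}\sigma\big(\mathrm{sign}(w_{k,0})^\top x/\sqrt d\big).$$
As $d\to\infty$, the means of these pre-activations tend to zero and their covariance tends to $(1+y\tau)I$. This holds in probability over the initialization, uniformly over $|\mu|\le1$. So the displayed average is within $C_0/\sqrt m+o(1)$ of $\frac12\phi(0)\sqrt{1+y\tau}$ in $L^2$.

This value lies on the correct side of $\phi(0)/2$, at distance at least $\tau/20$. Choose $\zeta$ small, then $m_0$ large, then $d_0(m)$ large. Markov's inequality completes the proof. ∎

## B Discussion

Our results have several limitations.

First, Theorem 2 covers sign descent with momentum, which includes Adam only when $\beta_1=\beta_2=0$. General Adam updates are not monotone in past gradients, and Lemma 1 relies on monotonicity.

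Second, the constants in Theorems 2 and 3 are uniform in time, but the dimension tends to infinity first. We do not prove these theorems for $t\to\infty$ at fixed $d$. The proof also gives a very small $c$, and hence a very large $m_0$. We report no experiments on the size of the effect at practical scales.

Third, the large gap in Theorem 3 concerns the hidden representation and uses a nonlinear decoder, whereas [1] retrains a linear last layer. For the network's own output we prove only a positive core-only advantage, with zero outputs counted as errors. We do not claim that this output is more accurate than that of GD in distribution.

Finally, the logistic loss is covered only while the network output is small. Once the spurious feature has been fitted, the logistic loss reweights the examples, and GD may then recover the core feature. Our results do not address that later phase.
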